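# Double Machine Learning with One Remeasured Control per Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many repeated measurements are needed for root-$n$ inference on a treatment coefficient when $p$ controls are observed with errors of unknown, nondiagonal covariance. Measuring every control twice costs $np$ second measurements. We let the researcher choose, in waves, which controls to remeasure for which units. When the nuisance coefficients have bounded $\ell_1$ norms, remeasuring one control per unit in $O(\log n)$ waves gives uniformly valid root-$n$ confidence intervals under the sparsity condition used with error-free controls. A slowly growing number of controls per unit reproduces the influence function obtained by remeasuring everything. With $\ell_1$ norms at most $\Lambda$, a budget of order $n\Lambda^2$ is necessary and sufficient. With $T$ waves, $B$ second measurements and fixed sparsity, the minimax rate is $n^{-1/2}+(p/B)^{T-1/2}$, so the root-$n$ budget is of order $n+pn^{1/(2T-1)}$. The lower bounds cover all adaptive designs and hold in Gaussian models.

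## 1 Introduction

A second measurement is the standard remedy for a mismeasured control, and it is expensive. It requires another assay of a stored specimen, another coder for a document or another linked record. A study with thousands of controls can rarely pay for this on every control and every unit. This paper asks how much of the second measurement is needed for inference on a treatment coefficient.

Kim and Song (2026) solve the inference problem when the second measurement is complete. Let $X_i\in\mathbb R^p$ be the latent controls, $\beta_0$ and $\gamma_0$ their coefficients in the outcome and treatment equations, and $\Omega$ the covariance of the measurement error. The error shifts the double machine learning (DML) moment by $\beta_0'\Omega\gamma_0$. Their CORE-DML estimator removes the shift by multiplying residuals formed from distinct measurements $W_{i1}$ and $W_{i2}$.

The shift involves only the controls with nonzero coefficients, which suggests remeasuring only those. The difficulty is circular. When the errors are correlated across controls, the first measurement does not identify which controls these are, and finding them requires the correction. We break the circle with the identity

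$$
\mathbb E[W_{i1}(W_{i2}'b-Y_i)]=\mathbb E[X_i(X_i'b-Y_i)]. \tag{1}
$$

The right side is the full $p$-dimensional gradient of the latent least-squares problem at $b$. The left side uses the second measurement only through the scalar $W_{i2}'b$, which can be estimated without bias from one randomly chosen coordinate. Each wave of remeasurement therefore supplies a gradient step, and that step tells the next wave where to look.

We prove three results. The first is an inference theorem. If the coefficients have $\ell_1$ norms at most $\Lambda$, remeasuring $d\gtrsim\Lambda^2$ controls per unit gives valid normal inference, with an asymptotic variance that exceeds that of CORE-DML by $O(\Lambda^2/d)$. For bounded $\Lambda$ one may take $d=1$. The second is a pair of lower bounds, one on the budget and one on the number of waves. The third is the exact minimax rate with a fixed number of waves. Table 1 shows the consequences.

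**Table 1.** Order of the number of second measurements that is necessary and sufficient for root-$n$ estimation, at fixed sparsity (Corollary 1).

| Waves | 1 | 2 | 3 | fixed $T$ | order $\log n$ |
|---|---|---|---|---|---|
| Budget | $np$ | $n+pn^{1/3}$ | $n+pn^{1/5}$ | $n+pn^{1/(2T-1)}$ | $n$ |

Complete replication is thus optimal, up to a constant, among one-wave designs. Adaptivity reduces its cost by a factor of order $p$.

**Related literature.** Loh and Wainwright (2012) and Datta and Zou (2017) estimate sparse regressions given the error covariance or an estimate of all its entries. Belloni, Chernozhukov and Kaul (2017) give inference with a diagonal error covariance. Kim and Song (2026), building on Chernozhukov et al. (2018), allow a nondiagonal one. We use their model and their score. These papers take the information on the errors as given.

Multiwave two-phase designs choose adaptively which *units* to validate, in fixed dimension (McIsaac and Cook, 2015; Chen and Lumley, 2020; Kluger and Bates, 2026). In our problem, remeasuring whole units costs order $np$ however the units are chosen (Remark 1). Split questionnaires (Raghunathan and Grizzle, 1995) sample items, but do so in one wave.

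Estimating an inner product from one sampled coordinate comes from learning with partially observed attributes (Cesa-Bianchi, Shalev-Shwartz and Shamir, 2011; Hazan and Koren, 2012). There the other attributes are unseen, the goal is prediction and the sample complexity grows polynomially with $p$. Here the noisy first measurement supplies every coordinate of (1).

Our algorithms also use stochastic $\ell_1$-regularized descent (Agarwal, Negahban and Wainwright, 2012), anchored gradients (Johnson and Zhang, 2013), debiasing (Javanmard and Montanari, 2014) and reallocation toward promising coordinates (Haupt, Castro and Nowak, 2011). The lower bound on waves is related to the chain constructions of optimization theory (Nesterov, 2004; Woodworth et al., 2018). Here the chain is hidden in the error covariance, and its links are scaled to the budget.

Section 2 sets up the model and the designs, Section 3 the sampled score and Section 4 the procedure. Section 5 states the results and Section 6 concludes. All proofs are in the appendices.

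## 2 Model and Remeasurement Designs

**Notation.** Let $\ell=\log\max\{p,n\}$, and let $e_j$ be the $j$th unit vector. The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ of a vector is the supremum over its unit linear combinations. Constants $c,C$ may change between lines. They depend only on $c_0$ and $C_0$ below, and on $T$ and $s$ where these are declared fixed. We write $x_n\lesssim y_n$ when $x_n=O(y_n)$. Stochastic orders and probability limits are uniform over the class $\mathcal P_n$.

### 2.1 Partially linear model

The units $i=1,\dots,n$ are i.i.d., with

$$
\begin{aligned}
Y_i&=\theta_0D_i+X_i'\beta_0+r_f(X_i)+U_i,\\
D_i&=X_i'\gamma_0+r_g(X_i)+V_i,\\
W_{i1}&=X_i+\nu_{i1},\qquad W_{i2}=X_i+\nu_{i2}.
\end{aligned}
$$

An intercept is a constant, exactly measured coordinate of $X_i$. The reduced-form coefficients of the two responses $R\in\{Y,D\}$ are $b_{Y0}=\beta_0+\theta_0\gamma_0$ and $b_{D0}=\gamma_0$. Write $\Sigma=\mathbb E[X_iX_i']$ and $J_0=\mathbb E[V_i^2]$. The cross-measurement score of Kim and Song at the truth is

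$$
\begin{aligned}
\psi_i={}&\tfrac12(Y_i-\theta_0D_i-W_{i1}'\beta_0)(D_i-W_{i2}'\gamma_0)\\
&+\tfrac12(Y_i-\theta_0D_i-W_{i2}'\beta_0)(D_i-W_{i1}'\gamma_0).
\end{aligned}
$$

With complete replication, their estimator has influence function $(\psi_i-\mathbb E\psi_i)/J_0$ and asymptotic variance $\sigma_0^2=\operatorname{Var}(\psi_i)/J_0^2$.

**Assumption 1 (Data-generating processes).** Fix $0<c_0\le1/4$ and $C_0\ge3$. Let $2\le s\le p$, $1\le\Lambda\le C_0\sqrt s$ and $a\ge0$, all of which may depend on $n$. The class $\mathcal P_n$ consists of all distributions that satisfy the following conditions.

1. *Structural model.* $\mathbb E[U_i\mid D_i,X_i]=0$, $\mathbb E[V_i\mid X_i]=0$, $|\theta_0|\le C_0$ and $J_0\ge c_0$.
2. *Approximate sparsity.* For both responses, $\|b_{R0}\|_0\le s$, $\|b_{R0}\|_1\le\Lambda$ and $\|b_{R0}\|_2\le C_0$. The $L^2$ norms of $r_f$ and $r_g$ are at most $a$.
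3. *Measurements.* Both errors have mean zero given $(X_i,U_i,V_i)$, and $\mathbb E[\nu_{i1}\nu_{i2}']=0$.
4. *Tails and design.* The $\psi_2$ norms of $Y_i,D_i,X_i,\nu_{i1},\nu_{i2}$ are at most $C_0$, and the eigenvalues of $\Sigma$ lie in $[c_0,C_0]$.
5. *Nondegeneracy.* $\operatorname{Var}(\psi_i)\ge c_0$.

This is the model of Kim and Song with two measurements and sub-Gaussian responses. The errors may be heteroskedastic and correlated across controls. Exact validation, $\nu_{i2}=0$, is included. The choice $\Lambda=C_0\sqrt s$ makes the $\ell_1$ restriction vacuous.

### 2.2 Designs

The researcher observes $O_i=(Y_i,D_i,W_{i1})$ for every unit. Remeasuring the *cell* $(i,j)$ reveals the scalar $W_{i2,j}$.

**Definition 1.** A design with $T$ waves and budget $B$ selects disjoint sets of cells $\mathcal Q_1,\dots,\mathcal Q_T$, with $\sum_t|\mathcal Q_t|\le B$ on every realization. The set $\mathcal Q_t$ may depend on $O_1,\dots,O_n$, on external randomization and on the values revealed in earlier waves. An estimator is a function of everything observed.

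As with complete replication, the second measurement must refer to the same latent value as the first. Its distribution must also be unaffected by selection.

## 3 The Sampled Score

By condition 3, $\mathbb E[W_{i1}W_{i2}']=\Sigma$ and $\mathbb E[W_{i1}R_i]=\mathbb E[W_{i2}R_i]=\mathbb E[X_iR_i]$. Hence, for fixed vectors $b$ and $g$,

$$
G_R(b):=\Sigma b-\mathbb E[X_iR_i]=\mathbb E[W_{i1}(W_{i2}'b-R_i)], \tag{2}
$$

$$
\mathbb E[(R_i-W_{i1}'b)(D_i-W_{i2}'g)]=\mathbb E[(R_i-X_i'b)(D_i-X_i'g)]. \tag{3}
$$

Identity (3) also holds with the two measurements exchanged. We now replace $W_{i2}$ by a vector that costs at most $d$ cells, for an integer $d\ge1$.

Let $\mathcal K=\{b:\|b\|_1\le\Lambda,\ \|b\|_2\le C_0\}$. Given $b_Y,b_D\in\mathcal K$, put

$$
\omega_j=|b_{Y,j}|+|b_{D,j}|,\qquad q_j=\min\{1,\,d\omega_j/\|\omega\|_1\},
$$

with $0/0=0$. Select control $j$ with probability $q_j$ by systematic sampling (Madow, 1949). That is, lay half-open intervals of lengths $q_j$ end to end in $[0,d)$, and select those that contain a point of a uniformly shifted copy of the integers. At most $d$ controls are selected. With selection indicators $I_{ij}$, drawn independently across units, define

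$$
\widetilde W_i=W_{i1}+\sum_{j:\,q_j>0}\frac{I_{ij}}{q_j}(W_{i2,j}-W_{i1,j})\,e_j .
$$

We call this *sampling unit $i$ at $(b_Y,b_D)$*.

**Lemma 1 (Sampled measurement).** For fixed $b_Y,b_D\in\mathcal K$ and each response, $\widetilde W_i'b_R=W_{i2}'b_R+\eta_{R,i}$. The error $\eta_{R,i}$ has mean zero given all variables of unit $i$, and $\|\eta_{R,i}\|_{\psi_2}\le C\Lambda/\sqrt d$.

Identities (2) and (3) therefore survive the replacement at the vectors used for sampling. The noise is inflated by at most a constant multiple of

$$
\kappa=1+\Lambda/\sqrt d,
$$

which does not involve $p$.

## 4 The Procedure

### 4.1 First stages

Let $L=\lceil(C_0/c_0)\log n\rceil$. A *descent* on a compact convex set $\mathcal K'$ with penalty $\lambda$ starts from $b^{(L)}\in\mathcal K'$ and computes, for $k=L,\dots,1$,

$$
b^{(k-1)}=\arg\min_{b\in\mathcal K'}\Big\{\widehat g_k'b+\tfrac{C_0}{2}\|b-b^{(k)}\|_2^2+k^2\lambda\|b\|_1\Big\}. \tag{4}
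$$

Here $\widehat g_k$ estimates $G_R(b^{(k)})$, and $k$ counts the steps that remain. The descents for the two responses run side by side on the same units.

We use two designs. In both, all groups and batches of units are disjoint and fixed in advance. The integer $N$ sets the training size, $C_\lambda$ and $C_1$ are sufficiently large constants, and

$$
\rho=\kappa\sqrt{s\ell/N}+a .
$$

Each design returns *anchors* $\bar b_R$ and *fits* $\widehat b_R$, all in $\mathcal K$.

**Sequential design.** Run one descent on $\mathcal K$ from zero, with $\lambda=C_\lambda\kappa\sqrt{\ell/N}$. At step $k$, sample a new batch of $\lceil N/k^2\rceil$ units at $(b_Y^{(k)},b_D^{(k)})$. Let $\widehat g_k$ be the batch average of $W_{i1}(\widetilde W_i'b_R^{(k)}-R_i)$. Set $\bar b_R=\widehat b_R=b_R^{(0)}$. This takes $L$ waves and at most $2N+L$ units.

**Pilot design.** Fix $T\ge2$ and an integer $m$, and let $\chi=\sqrt{s\ell/m}$. In wave 1, remeasure all controls for $T+1$ pilot groups. Each of the first $T$ groups consists of batches of sizes $\lceil m/k^2\rceil$, $k=1,\dots,L$. The last group has $m$ units. Put $b_R^0=0$, $\varepsilon_0=C_0$ and $\varepsilon_t=C_1(\chi\varepsilon_{t-1}+\rho)$. For $t=1,\dots,T$:

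1. In wave $t$, sample $N$ new units at $(b_Y^{t-1},b_D^{t-1})$. Let $\bar g_R$ be their average of $W_{i1}(\widetilde W_i'b_R^{t-1}-R_i)$.
2. Obtain $b_R^t$ by a descent from $b_R^{t-1}$ on $\mathcal K\cap\{b:\|b-b_R^{t-1}\|_2\le\varepsilon_{t-1}\}$, with $\lambda=C_\lambda(\kappa\sqrt{\ell/N}+\varepsilon_{t-1}\sqrt{\ell/m})$. Its gradient $\widehat g_k$ is $\bar g_R$ plus the average of $W_{i1}W_{i2}'(b_R^{(k)}-b_R^{t-1})$ over batch $k$ of pilot group $t$.

Step 2 needs no new measurement. Set $\bar b_R=b_R^{T-1}$ and $\widehat b_R=b_R^T$.

### 4.2 Estimator and confidence interval

The remaining $n_e$ units form the evaluation sample, whose average we denote by $\mathbb P_e$. They are sampled at the anchors. This happens in wave $L+1$ of the sequential design and in wave $T$ of the pilot design.

Let $u_R=\widehat b_R-\bar b_R$, $\epsilon_{R,i}=R_i-W_{i1}'\bar b_R$ and $\widetilde\epsilon_{R,i}=R_i-\widetilde W_i'\bar b_R$. Let $H_R$ be the average of $(W_{i1}'u_R)(W_{i2}'u_D)$ over the last pilot group. In the sequential design, $u_R=0$ and $H_R=0$. Define

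$$
M_{R,i}=\tfrac12(\epsilon_{R,i}\widetilde\epsilon_{D,i}+\widetilde\epsilon_{R,i}\epsilon_{D,i})
-(W_{i1}'u_R)\widetilde\epsilon_{D,i}-(W_{i1}'u_D)\widetilde\epsilon_{R,i}+H_R . \tag{5}
$$

The first term is the sampled cross-measurement product. The other three move it from the anchors to the fits without a further wave. The estimator and its variance estimator are

$$
\widehat\theta=\frac{\mathbb P_eM_{Y,i}}{\mathbb P_eM_{D,i}},\qquad
\widehat\sigma^2=\frac{\mathbb P_e(M_{Y,i}-\widehat\theta M_{D,i})^2}{(\mathbb P_eM_{D,i})^2},
$$

both set to zero if the denominator vanishes. The confidence interval is $\widehat\theta\pm z_{1-\alpha/2}\widehat\sigma/\sqrt{n_e}$.

The sequential design revisits each unit once and remeasures at most $d$ of its controls. The pilot design costs at most $dn+Cpm$ cells when $m\ge\ell$.

## 5 Asymptotic Theory

### 5.1 Uniform inference

**Theorem 1 (Inference with partial remeasurement).** Let Assumption 1 hold, with $\rho\to0$ and $n_e\ge n/2$. For the pilot design, let $T\ge2$ be fixed and $\chi\to0$. For the sequential design, set $\chi=0$. The following hold uniformly over $\mathcal P_n$.

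(i) *Rate.* $\widehat\theta-\theta_0=O_P(\kappa n^{-1/2}+\rho^2+\chi^{2T-1})$.

(ii) *Coverage.* If $\Lambda^2\lesssim d$ and $\sqrt n(\rho^2+\chi^{2T-1})\to0$, then $\sqrt{n_e}(\widehat\theta-\theta_0)/\widehat\sigma$ converges in distribution to $N(0,1)$, and

$$
\sigma_0^2-o_P(1)\le\widehat\sigma^2\le\sigma_0^2+C\Lambda^2/d+o_P(1).
$$

(iii) *Equivalence to complete replication.* If, in addition, $\Lambda^2/d\to0$ and $n_e/n\to1$, then

$$
\sqrt n(\widehat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\psi_i-\mathbb E\psi_i}{J_0}+o_P(1).
$$

Consider the usual DML conditions

$$
s\ell=o(\sqrt n),\qquad a=o(n^{-1/4}). \tag{6}
$$

Under (6) one can choose $N=o(n)$ with $\sqrt n\,s\ell/N\to0$. For bounded $\Lambda$, the sequential design then satisfies (ii) with $d=1$, and (iii) whenever $d\to\infty$, however slowly. This covers coefficients that decay like $j^{-\varsigma}$ with $\varsigma>1$ when $\log p\lesssim\log n$, a class that Kim and Song treat with $np$ second measurements.

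For a general budget, let

$$
n_*=\min\{n,\,B/\Lambda^2\}.
$$

Apply the sequential design to $\min\{n,B\}$ units, with $d=\max\{1,\lfloor B/n\rfloor\}$ and $N$ equal to a fifth of those units. Part (i) gives the rate $n_*^{-1/2}+s\ell/n_*+a^2$ whenever this tends to zero. In particular, consistency can be achieved with a total budget far below both $n$ and $p$.

### 5.2 Lower bounds

Let $\mathcal G_n\subset\mathcal P_n$ contain the distributions in which all variables are jointly Gaussian and $r_f=r_g=0$. Call an error $r$ *unavoidable* for $(B,T)$ if every design with budget $B$ and $T$ waves, and every estimator, satisfy

$$
\sup_{P\in\mathcal G_n}\Pr_P\{|\widehat\theta-\theta_0|\ge r\}\ge3/8 .
$$

**Theorem 2 (Limits of adaptive remeasurement).** Let $n\ge2$ and $B\ge1$.

(i) *Budget.* For every $T$, the error $c\min\{1,[n_*\log(en/n_*)]^{-1/2}\}$ is unavoidable.

(ii) *Waves.* If $s\ge2T+2$ and $p\ge8T\log(2Tn)$, the following error is unavoidable:

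$$
\frac1{64}\left(\frac1{256}\min\Big\{1,\frac{p}{TB}\Big\}\right)^{T-1/2}.
$$

In the proof of (ii), the outcome and the treatment are confounded through a path of correlated latent controls. The error covariance cancels the path in the first measurement. Each wave uncovers one more link from each end, and the sign of $\theta_0$ is carried by the middle link.

**Remark 1 (Remeasuring whole units).** In the proof of (i) with $w=1$, only two controls are informative. A design that remeasures all controls of its selected units spends at most $2B/p$ cells on them. Root-$n$ estimation with such a design therefore requires $B\gtrsim np$, for any number of waves.

### 5.3 The exact rate with a fixed number of waves

The pilot design meets Theorem 2(ii) up to a factor $s\ell$ in the budget. At fixed sparsity this factor can be removed, by giving extra measurements to controls whose estimated coefficients are suggestive but below the selection threshold.

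**Theorem 3 (Minimax rate).** Fix $T\ge1$ and $s$, and let $a=0$ and $\max\{n,p\ell^6\}\le B\le np$. There are a design with $T$ waves and budget $B$, and an estimator computed by convex programming, such that uniformly over $\mathcal P_n$

$$
\widehat\theta-\theta_0=O_P\big(n^{-1/2}+(p/B)^{T-1/2}\big).
$$

If $s\ge2T+2$ and $p\ge8T\log(2Tn)$, a constant multiple of this rate is unavoidable.

The exponent has a simple reading. Spreading the budget evenly estimates each entry of $\Sigma$ with error $\varepsilon=(p/B)^{1/2}$. Each wave locates coefficients that are smaller by a further factor $\varepsilon$, so those of size $\varepsilon^{T-1}$ cannot be targeted in the last wave. Two such coefficients enter the moment through their product times an entry of $\Sigma$ known to within $\varepsilon$. This gives $\varepsilon^{2T-1}$.

### 5.4 Root-$n$ budgets

Call a sequence $(B,T)$ *sufficient* if some design and estimator achieve $\widehat\theta-\theta_0=O_P(n^{-1/2})$ uniformly over $\mathcal P_n$.

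**Corollary 1.** Suppose that (6) holds and $p/\log n\to\infty$.

(a) With no limit on waves, a budget is sufficient if and only if $B\gtrsim n\Lambda^2$. In that case $O(\log n)$ waves are enough.

(b) If $p\ge B\log n$ and $s\ge2\log n+2$, sufficiency requires $T\gtrsim\log n$.

(c) With one wave and $s\ge4$, a budget is sufficient if and only if $B\gtrsim np$.

(d) With fixed $T\ge2$ and $s\ge2T+2$, sufficiency requires

$$
B\gtrsim n\Lambda^2+p\,n^{1/(2T-1)} . \tag{7}
$$

Condition (7) is also sufficient if $s$ is fixed, $a=0$ and $\log p=n^{o(1)}$. In general it is sufficient once its second term is multiplied by $s\ell$.

For example, take fixed sparsity, $a=0$ and $p=n^\tau$. A budget of order $n$ is sufficient with two waves exactly when $\tau\le2/3$, and with three waves exactly when $\tau\le4/5$.

## 6 Conclusion

Correcting for measurement error in many controls does not require measuring them all again. With adaptive remeasurement, the cost per unit is set by the squared $\ell_1$ norm of the nuisance coefficients. The number of controls enters the budget only when waves are limited, and then through the term $pn^{1/(2T-1)}$.

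Three questions remain. For growing sparsity and a fixed number of waves, our bounds on the budget differ by the factor $s\ell$. The lower bound on waves uses errors that are correlated across controls, so fewer waves may suffice when the error covariance is known to be diagonal. Finally, the tuning parameters depend on the bounds in Assumption 1, and we have not studied data-driven tuning or finite-sample performance.

## Appendix A. Proofs of the Inference Results

We use one concentration inequality (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). Let $(A_i,A_i^*)$, $i\le r$, be i.i.d. pairs of scalars with $\|A_i\|_{\psi_2}\|A_i^*\|_{\psi_2}\le K$. Then, with probability at least $1-2e^{-4\ell}$,

$$
\Big|\frac1r\sum_{i\le r}A_iA_i^*-\mathbb E[A_iA_i^*]\Big|\le CK\big(\sqrt{\ell/r}+\ell/r\big). \tag{A.1}
$$

### A.1 Proof of Lemma 1

Write $b=b_R$ and $\widetilde b_j=b_jI_{ij}/q_j$. Because $|b_j|\le\omega_j$, we have $b_j=0$ whenever $q_j=0$. Hence $\mathbb E\widetilde b=b$ and

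$$
\eta_{R,i}=(\nu_{i2}-\nu_{i1})'(\widetilde b-b).
$$

The vector $\widetilde b$ is independent of the unit, which gives the conditional mean.

Coordinates with $q_j\in\{0,1\}$ do not contribute to $\widetilde b-b$. The others satisfy $|b_j|/q_j\le\|\omega\|_1/d$. Each selected one contributes at most $(\|\omega\|_1/d)^2$ to $\|\widetilde b-b\|_2^2$, and at most $d$ are selected. Each unselected one contributes $b_j^2\le\omega_j\|\omega\|_1/d$. So, on every realization,

$$
\|\widetilde b-b\|_2^2\le2\|\omega\|_1^2/d\le8\Lambda^2/d .
$$

Conditioning on $\widetilde b$ and applying condition 4 gives the $\psi_2$ bound. ∎

### A.2 First-stage rates

**Lemma A.1 (Descent).** Suppose that $b_{R0}\in\mathcal K'$ and $\|\widehat g_k-G_R(b^{(k)})\|_\infty\le k^2\lambda$ for all $k$. Then

$$
\|b^{(0)}-b_{R0}\|_2\le n^{-1}\|b^{(L)}-b_{R0}\|_2+C(\sqrt s\,\lambda+a).
$$

*Proof.* Let $S$ be the support of $b_{R0}$, and put $\delta=b^{(k)}-b_{R0}$, $u=b^{(k-1)}-b_{R0}$ and $\mu=k^2\lambda$. The first-order condition of (4) in the direction of $b_{R0}$ gives

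$$
\{\widehat g_k+C_0(u-\delta)\}'u\le\mu(\|b_{R0}\|_1-\|b^{(k-1)}\|_1)\le\mu(\|u_S\|_1-\|u_{S^c}\|_1).
$$

Write $\widehat g_k=\Sigma\delta+G_R(b_{R0})+\xi$, with $\|\xi\|_\infty\le\mu$. We have $G_R(b_{R0})=-\mathbb E[X_ir(X_i)]$, where $r=r_g$ for $R=D$ and $r=r_f+\theta_0r_g$ for $R=Y$. Thus $\|G_R(b_{R0})\|_2\le Ca$, and

$$
\begin{aligned}
C_0\|u\|_2^2&\le\delta'(C_0I-\Sigma)u+Ca\|u\|_2+2\mu\|u_S\|_1\\
&\le\{(C_0-c_0)\|\delta\|_2+Ca+2\mu\sqrt s\}\|u\|_2 .
\end{aligned}
$$

With $\varrho=1-c_0/C_0$, this gives $\|u\|_2\le\varrho\|\delta\|_2+C(k^2\sqrt s\lambda+a)$. Iterate, using $\sum_kk^2\varrho^{k-1}<\infty$ and $\varrho^L\le1/n$. ∎

**Lemma A.2 (Anchors and fits).** Under the conditions of Theorem 1, with probability approaching one,

$$
\|\bar b_R-b_{R0}\|_2\le C(\rho+\chi^{T-1}),\qquad\|\widehat b_R-b_{R0}\|_2\le C(\rho+\chi^T).
$$

*Proof.* For large $n$ we have $N\ge\ell$. A batch of size $r\ge N/k^2$ then satisfies $\sqrt{\ell/r}+\ell/r\le2k^2\sqrt{\ell/N}$. In the pilot design the same holds with $m$ in place of $N$.

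*Sequential design.* Condition on the earlier batches. The current iterates are then fixed elements of $\mathcal K$. By (2) and Lemma 1, the terms of $\widehat g_k$ have mean $G_R(b_R^{(k)})$, and each coordinate meets the hypothesis of (A.1) with $K=C\kappa$. A union bound over $2pL$ events verifies the hypothesis of Lemma A.1, which gives the claim.

*Pilot design.* The same argument gives $\|\bar g_R-G_R(b_R^{t-1})\|_\infty\le C\kappa\sqrt{\ell/N}$ in every round. The vector $b_R^{(k)}-b_R^{t-1}$ is independent of batch $k$ of pilot group $t$ and has norm at most $\varepsilon_{t-1}$. By (A.1), the pilot term of $\widehat g_k$ is within $Ck^2\varepsilon_{t-1}\sqrt{\ell/m}$ of $\Sigma(b_R^{(k)}-b_R^{t-1})$ in every coordinate. All these bounds hold together with probability approaching one.

On that event we show $\|b_R^t-b_{R0}\|_2\le\varepsilon_t$ by induction. The claim holds for $t=0$. If it holds for $t-1$, then $b_{R0}$ is feasible in round $t$, and Lemma A.1 gives

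$$
\|b_R^t-b_{R0}\|_2\le\varepsilon_{t-1}/n+C(\chi\varepsilon_{t-1}+\rho)\le\varepsilon_t,
$$

because $1/n\le\chi$. Finally, $\varepsilon_t\le C(\chi^t+\rho)$ for $t\le T$. ∎

### A.3 Proof of Theorem 1

Let $\mathbb E_*$ denote expectation conditional on all training and pilot units and their sampling indicators. Under this conditioning the evaluation units are i.i.d.

*Conditional mean.* Identities (2) and (3) and Lemma 1, applied to (5), give

$$
\mathbb E_*M_{R,i}=\mathbb E_*[(R_i-X_i'\widehat b_R)(D_i-X_i'\widehat b_D)]+(H_R-u_R'\Sigma u_D). \tag{A.2}
$$

The last term is zero in the sequential design. In the pilot design, the last pilot group is independent of $(u_Y,u_D)$. By Chebyshev's inequality, Lemma A.2 and $m^{-1/2}\le\chi$, the term is

$$
O_P\{(\rho+\chi^{T-1})^2m^{-1/2}\}=O_P(\rho^2+\chi^{2T-1}).
$$

Let $\delta_\gamma=\widehat b_D-\gamma_0$, $\delta_\beta=\widehat b_Y-\theta_0\widehat b_D-\beta_0$ and $\Psi_i=M_{Y,i}-\theta_0M_{D,i}$. The first term of (A.2) contributes to $\mathbb E_*\Psi_i$ the amount

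$$
\mathbb E_*[(U_i+r_f-X_i'\delta_\beta)(V_i+r_g-X_i'\delta_\gamma)]=\mathbb E_*[(r_f-X_i'\delta_\beta)(r_g-X_i'\delta_\gamma)],
$$

where the equality uses condition 1. By Lemma A.2 this is $O_P\{(\rho+\chi^T)^2\}$. The same calculation applies to $M_{D,i}$, so

$$
\mathbb E_*\Psi_i=O_P(\rho^2+\chi^{2T-1}),\qquad\mathbb E_*M_{D,i}=J_0+o_P(1). \tag{A.3}
$$

*Part (i).* Apart from $H_R$, each term of (5) is conditionally a product of variables with $\psi_2$ norms at most $C$ and $C\kappa$. The conditional fourth central moments of $M_{R,i}$ are therefore at most $C\kappa^4$. Evaluation averages differ from their conditional means by $O_P(\kappa n^{-1/2})$, and $\kappa n^{-1/2}\le\rho\to0$. The identity

$$
\widehat\theta-\theta_0=\mathbb P_e\Psi_i/\mathbb P_eM_{D,i}
$$

and (A.3) prove (i).

*Part (ii).* Now $\kappa$ is bounded. Let $\eta_{R,i}$ be the sampling errors at the anchors, and define

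$$
\zeta_i=-\tfrac12(Y_i-\theta_0D_i-W_{i1}'\beta_0)\eta_{D,i}-\tfrac12(D_i-W_{i1}'\gamma_0)(\eta_{Y,i}-\theta_0\eta_{D,i}).
$$

Every term of $\Psi_i-\psi_i-\zeta_i$, other than $H_Y-\theta_0H_D=o_P(1)$, is a product of two sub-Gaussian factors. One of the factors is linear in some $\bar b_R-b_{R0}$ or $u_R$. By Lemma A.2,

$$
\mathbb E_*(\Psi_i-\psi_i-\zeta_i)^2=o_P(1). \tag{A.4}
$$

By Lemma 1, $\zeta_i$ has mean zero given the variables of unit $i$. It is thus uncorrelated with $\psi_i$, and $\mathbb E_*\zeta_i^2\le C\Lambda^2/d$. Hence

$$
\operatorname{Var}_*(\Psi_i)=\operatorname{Var}(\psi_i)+\mathbb E_*\zeta_i^2+o_P(1),
$$

which is at least $c_0/2$ with probability approaching one. The conditional Berry–Esseen inequality shows that $\sqrt{n_e}(\mathbb P_e\Psi_i-\mathbb E_*\Psi_i)/\operatorname{Var}_*(\Psi_i)^{1/2}$ is asymptotically standard normal, uniformly over $\mathcal P_n$. By (A.3), $\sqrt n\,\mathbb E_*\Psi_i=o_P(1)$.

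The fourth-moment bounds and part (i) give $\mathbb P_e(M_{Y,i}-\widehat\theta M_{D,i})^2=\operatorname{Var}_*(\Psi_i)+o_P(1)$. Together with $\mathbb P_eM_{D,i}=J_0+o_P(1)$, this proves both claims.

*Part (iii).* By (A.4) and $\Lambda^2/d\to0$, we have $\mathbb E_*(\Psi_i-\psi_i)^2=o_P(1)$. Chebyshev's inequality and (A.3) give $\sqrt n\,\mathbb P_e\Psi_i=\sqrt n\,\mathbb P_e(\psi_i-\mathbb E\psi_i)+o_P(1)$. The $o(n)$ units outside the evaluation sample contribute $o_P(1)$ to $n^{-1/2}\sum_i(\psi_i-\mathbb E\psi_i)$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 A family with an uninformative first measurement

Fix orthonormal vectors $v_Y,v_D\in\mathbb R^p$, and let $\Pi=(v_Yv_Y'+v_Dv_D')/4$. For a symmetric matrix $A$ with $\|A\|_{\rm op}\le1/2$, let $(Y_i,D_i,X_i)$ be centered Gaussian with

$$
\operatorname{Var}\{(Y_i,D_i)\}=I_2,\qquad\operatorname{Cov}(X_i,R_i)=v_R/2,\qquad\Sigma=I+A .
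$$

The covariance of $(Y_i,D_i)$ given $X_i$ has eigenvalues in $[1/2,1]$, so this distribution exists. It satisfies the model with

$$
b_{R0}=\tfrac12\Sigma^{-1}v_R,\qquad J_0\in[\tfrac12,1],\qquad\theta_0=-\frac{v_Y'\Sigma^{-1}v_D}{4J_0}. \tag{B.1}
$$

Take $\nu_{i1}\sim N(0,I-A)$ and $\nu_{i2}\sim N(0,\,2I-\operatorname{Var}(X_i\mid O_i))$, independent of each other and of $(Y_i,D_i,X_i)$. Both covariances lie between $I/2$ and $2I$. Also $\mathbb E[\psi_i\mid U_i,V_i]=U_iV_i$, so $\operatorname{Var}(\psi_i)\ge1/4$. The distribution therefore belongs to $\mathcal G_n$ whenever $\|b_{R0}\|_0\le s$ and $\|b_{R0}\|_1\le\Lambda$.

Because $\operatorname{Var}(W_{i1})=2I$, the law of $O_i$ does not depend on $A$. Define

$$
z_i=(2I-\Pi)^{-1}(W_{i1}-v_YY_i/2-v_DD_i/2)\sim N\big(0,(2I-\Pi)^{-1}\big).
$$

Gaussian conditioning gives $\mathbb E[X_i\mid O_i]=\mu_i+Az_i$, where $\mu_i=v_YY_i/2+v_DD_i/2+(I-\Pi)z_i$ does not involve $A$. Thus

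$$
W_{i2}\mid O_i\sim N(\mu_i+Az_i,\ 2I). \tag{B.2}
$$

Given $O_1,\dots,O_n$ and $A$, all cells are independent.

Fix a design, and allow $A$ to be random and independent of the $O_i$. Let $P$ be the resulting joint law of $A$ and the observations. Let $P_\circ$ be the law obtained when the answers in wave $t$ are drawn from (B.2) with a matrix $A_t$, a function of $A$, in place of $A$. The chain rule for the Kullback–Leibler divergence gives

$$
\mathrm{KL}(P_\circ\|P)=\frac14\sum_{t=1}^T\mathbb E_\circ\sum_{(i,j)\in\mathcal Q_t}\{(A-A_t)z_i\}_j^2 . \tag{B.3}
$$

We apply this to two laws $P_+$ and $P_-$, under which $\theta_0\ge r$ and $\theta_0\le-r$. Their reference laws will give the same distribution to the observations. If (B.3) is at most $1/32$ for both, Pinsker's inequality puts the two distributions of the observations within total variation $1/4$ of each other. Then

$$
P_+(\widehat\theta\le0)+P_-(\widehat\theta>0)\ge3/4,
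$$

so $r$ is unavoidable.

### B.2 Proof of Theorem 2(i)

Let $w=\min\{\lfloor\Lambda^2\rfloor,\lfloor s/2\rfloor\}$, so that $c\Lambda^2\le w\le\Lambda^2$. Let $v_Y$ and $v_D$ be the normalized indicators of two disjoint sets of $w$ controls. For $\varepsilon\le1/2$, take $A=\pm\varepsilon(v_Yv_D'+v_Dv_Y')$ and $A_t=0$.

Then $\Sigma^{-1}v_Y=(v_Y\mp\varepsilon v_D)/(1-\varepsilon^2)$, and symmetrically for $v_D$. By (B.1), $\|b_{R0}\|_0\le2w\le s$, $\|b_{R0}\|_1\le\sqrt w\le\Lambda$ and $\pm\theta_0\ge\varepsilon/4$.

Let $N_i\le2w$ be the number of controls in the two sets that are remeasured for unit $i$. Let $\Xi_i=\max_R(v_R'z_i)^2$. Since $\operatorname{Var}(v_R'z_i)\le1$, we have $\mathbb E(\Xi_i-x)_+\le4e^{-x/2}$ for $x\ge0$. For every design,

$$
\mathbb E_\circ\sum_iN_i\Xi_i\le xB+2w\sum_i\mathbb E(\Xi_i-x)_+\le xB+8wne^{-x/2}.
$$

Put $n_w=\min\{n,B/w\}$ and $x=2\log(n/n_w)$. The right side is then at most $8wn_w\log(en/n_w)$. Therefore (B.3) is at most

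$$
\frac{\varepsilon^2}{4w}\,\mathbb E_\circ\sum_iN_i\Xi_i\le2\varepsilon^2n_w\log(en/n_w)\le C\varepsilon^2n_*\log(en/n_*),
$$

where the last step uses $n_*\le n_w\le Cn_*$. Choose the largest $\varepsilon\le1/2$ for which this bound is at most $1/32$. ∎

### B.3 Proof of Theorem 2(ii)

*The path.* Take $v_Y=e_1$ and $v_D=e_2$. From the other controls form $2T$ disjoint blocks, each of size

$$
p_0=\lfloor(p-2)/(2T)\rfloor\ge p/(4T)\ge2\log(2Tn).
$$

Draw $j_k$ uniformly from block $k$, independently for $k=1,\dots,2T$. Set $j_0=1$ and $j_{2T+1}=2$. Let $A$ be the weighted adjacency matrix of the path $j_0,j_1,\dots,j_{2T+1}$. The two end edges have weight $1/4$. The middle edge $\{j_T,j_{T+1}\}$ has weight $\pm\varepsilon$ under $P_\pm$. The other $2T-2$ edges have weight $\varepsilon$, where

$$
\varepsilon^2=\tfrac1{256}\min\{1,\,p/(TB)\}.
$$

The absolute row sums of $A$ are at most $1/2$. Hence $\|A\|_{\rm op}\le1/2$ and $\|b_{R0}\|_1\le1$. Both coefficient vectors are supported on the $2T+2\le s$ nodes of the path, so the distribution is in $\mathcal G_n$.

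*The target.* On the path, $\Sigma$ is tridiagonal with unit diagonal. By the cofactor formula, $(\Sigma^{-1})_{12}$ equals minus the product of the $2T+1$ edge weights divided by $\det\Sigma$. Hadamard's inequality gives $0<\det\Sigma\le1$. By (B.1),

$$
\pm\theta_0\ge\varepsilon^{2T-1}/64\quad\text{under }P_\pm .
$$

*The reference law.* Give node $j_k$ the depth $\min\{k,2T+1-k\}$. Let $A_t$ retain only the edges that have an endpoint of depth less than $t$. The middle edge joins two nodes of depth $T$, so it belongs to no $A_t$ with $t\le T$. The reference distribution of the observations is therefore the same for both signs.

The matrices $A_1,\dots,A_{t-1}$ involve only nodes of depth less than $t$. Under $P_\circ$, given $O_1,\dots,O_n$ and $\mathcal Q_t$, the nodes of depth at least $t$ are consequently still independent and uniform on their blocks. Every edge of $A-A_t$ joins two such nodes and has weight $\pm\varepsilon$.

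*The divergence.* Let $Z_{\max}$ be the largest average of $z_{ij}^2$ over a block, taken over all units and blocks. Fix a cell $(i,j)\in\mathcal Q_t$. Row $j$ of $A-A_t$ vanishes unless $j$ is a node of depth at least $t$, which has conditional probability at most $1/p_0$. In that case the row has at most two nonzero entries, each at a uniform position in another block. Hence

$$
\mathbb E_\circ\big[\{(A-A_t)z_i\}_j^2\ \big|\ O_1,\dots,O_n,\mathcal Q_t\big]\le4\varepsilon^2Z_{\max}/p_0 .
$$

Summing over at most $B$ cells bounds (B.3) by $\varepsilon^2B\,\mathbb E[Z_{\max}]/p_0$.

For $j\ge3$, the $z_{ij}$ are i.i.d. $N(0,1/2)$, so $\mathbb E\exp(z_{ij}^2/2)=\sqrt2$. Jensen's inequality gives

$$
\mathbb E[Z_{\max}]\le\frac2{p_0}\log\big(2Tn\,2^{p_0/2}\big)\le1+\log2\le2 .
$$

Thus (B.3) is at most $8T\varepsilon^2B/p\le1/32$. ∎

## Appendix C. The Exact Rate and the Root-$n$ Budgets

### C.1 Proof of Theorem 3

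The lower bound follows from Theorem 2, because $n_*\log(en/n_*)\le n$. It remains to construct the design and the estimator.

**Allocation.** Form groups $0,\dots,T$ of $N=\lfloor n/(T+1)\rfloor$ units each. Let $m=\lfloor B/\{2(T+1)p\}\rfloor$, so that $c\ell^6\le m\le N$. In group $t$, remeasure control $j$ for the first $m_j^t\in[m,N]$ units. Groups 0 and 1 are measured in wave 1, with $m_j^0=m_j^1=m$. Group $t\ge2$ is measured in wave $t$, with an allocation computed from earlier groups by (C.3) below.

Let $\widehat\Sigma^t_{kj}$ be the average of $W_{i1,k}W_{i2,j}$ over those $m_j^t$ units. Let $\widehat c_R^{\,t}$ be the average of $W_{i1}R_i$ over group $t$. Since $a=0$, we have $\mathbb E[X_iR_i]=\Sigma b_{R0}$. Apply (A.1) conditionally on earlier groups. With probability approaching one, for all $j,k,t$,

$$
|\widehat\Sigma^t_{kj}-\Sigma_{kj}|\le C\sqrt{\ell/m_j^t}\le C\ell^{-5/2},\qquad\|\widehat c_R^{\,t}-\Sigma b_{R0}\|_\infty\le C\sqrt{\ell/n}. \tag{C.1}
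$$

**Debiasing vectors.** For each $j$, let $h_j$ be the vector of smallest $\ell_2$ norm that satisfies

$$
\|h\|_2\le1/c_0,\qquad\|h\|_1\le\ell/c_0,\qquad\|\widehat\Sigma^0h-e_j\|_\infty\le2/\ell .
$$

Here and below, an infeasible program returns zero.

This program is feasible under (C.1) for large $n$. Indeed, the minimizer of $\tfrac12h'\Sigma h-e_j'h+\|h\|_1/\ell$ satisfies $\|\Sigma h-e_j\|_\infty\le1/\ell$ and $h'\Sigma h+\|h\|_1/\ell=e_j'h\le\|h\|_2$. The second relation gives both norm bounds, and (C.1) then gives the third constraint. By (C.1) again,

$$
\|(\widehat\Sigma^t)'h_j-e_j\|_\infty\le3/\ell\quad\text{for all }j,t. \tag{C.2}
$$

**Reallocation.** Let $\sigma_t=m^{-t/2}+n^{-1/2}$. After wave $t\ge1$, compute the Dantzig selector and its debiased coordinates,

$$
\widehat b_R^{\,t}\in\arg\min\{\|b\|_1:\|\widehat\Sigma^tb-\widehat c_R^{\,t}\|_\infty\le\ell\sigma_t\},\qquad
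\widetilde b_{R,j}=\widehat b_{R,j}^{\,t}-h_j'(\widehat\Sigma^t\widehat b_R^{\,t}-\widehat c_R^{\,t}).
$$

For $t<T$, put $y_j=|\widetilde b_{Y,j}|+|\widetilde b_{D,j}|$ and

$$
w_j=\min\Big\{\frac Nm,\ 1+\frac{y_j^4}{\sigma_t^4}\Big\},\qquad
m_j^{t+1}=\min\Big\{N,\ m+\Big\lfloor\frac{Bw_j}{2T\sum_kw_k}\Big\rfloor\Big\}. \tag{C.3}
$$

On every realization the total cost is at most $(T+1)pm+B/2\le B$.

**Induction.** Let $x_j=|b_{Y0,j}|+|b_{D0,j}|$, and let $S=\{j:x_j>0\}$, which has at most $2s$ elements. Define

$$
v_t=n^{-1/2}+\sum_{j\in S}x_j/\sqrt{m_j^t}.
$$

We show that $v_t=O_P(\sigma_t)$ for $1\le t\le T$. This is immediate for $t=1$. Suppose that it holds for $t$.

*Step 1: the fits.* Let $\xi_R=\widehat\Sigma^tb_{R0}-\widehat c_R^{\,t}$. By (C.1), $\|\xi_R\|_\infty\le C\sqrt\ell\,v_t$. Hence $b_{R0}$ is feasible for the Dantzig selector with probability approaching one. Then $\delta_R=\widehat b_R^{\,t}-b_{R0}$ satisfies $\|\delta_R\|_1\le2\sqrt s\|\delta_R\|_2$ and $\|\widehat\Sigma^t\delta_R\|_\infty\le2\ell\sigma_t$. It follows that

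$$
\frac{c_0}{4s}\|\delta_R\|_1^2\le\delta_R'\Sigma\delta_R\le2\ell\sigma_t\|\delta_R\|_1+C\ell^{-5/2}\|\delta_R\|_1^2,
$$

and therefore

$$
\|\delta_R\|_1\le C\ell\sigma_t . \tag{C.4}
$$

*Step 2: the debiased coordinates.* We have

$$
\widetilde b_{R,j}-b_{R0,j}=\{e_j-(\widehat\Sigma^t)'h_j\}'\delta_R-h_j'\xi_R .
$$

By (C.2) and (C.4), the first term is at most $C\sigma_t$ in absolute value, for all $j$. For the second, write

$$
h_j'\xi_R=\sum_{k\in S}b_{R0,k}\,h_j'(\widehat\Sigma^t-\Sigma)e_k-h_j'(\widehat c_R^{\,t}-\Sigma b_{R0}).
$$

Given the earlier groups, this is a linear combination of centered i.i.d. averages whose terms have bounded fourth moments. Its conditional $L^4$ norm is at most $Cv_t$, for every $j$. Markov's inequality gives

$$
\sum_{j\notin S}y_j^4=O_P(p\sigma_t^4),\qquad\max_{j\in S}|y_j-x_j|=O_P(\sigma_t). \tag{C.5}
$$

*Step 3: the next allocation.* Since $N\le B$ and $pm\le B$, (C.5) gives $\sum_kw_k\le2sN/m+O_P(p)=O_P(B/m)$. By (C.3),

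$$
\frac1{m_j^{t+1}}\le O_P(1)\Big\{\frac1n+\frac1{m(1+y_j^4/\sigma_t^4)}\Big\}.
$$

For $j\in S$, use $x_j\le2C_0$ with the first term and $x_j\le y_j+O_P(\sigma_t)$ with the second. This gives

$$
\frac{x_j^q}{\sqrt{m_j^{t+1}}}=O_P\big(n^{-1/2}+\sigma_t^q\,m^{-1/2}\big),\qquad q=1,2 .
$$

The case $q=1$ completes the induction. The case $q=2$, at $t=T-1$, gives

$$
\max_{j\in S}x_j^2/\sqrt{m_j^T}=O_P(r_n),\qquad r_n:=n^{-1/2}+m^{-(T-1/2)} . \tag{C.6}
$$

For $T=1$, (C.6) holds directly.

**The estimator.** Estimate each entry of $\Sigma$ from whichever of its two controls was remeasured more often. That is, let $\check\Sigma_{jk}=\widehat\Sigma^T_{jk}$ if $m_k^T\ge m_j^T$, and $\check\Sigma_{jk}=\widehat\Sigma^T_{kj}$ otherwise. Each entry is an average of $\max\{m_j^T,m_k^T\}$ products with mean $\Sigma_{jk}$. With $\mathbb P_T$ the average over group $T$, define

$$
\widehat F_R(b,g)=\mathbb P_T[R_iD_i]-b'\widehat c_D^{\,T}-g'\widehat c_R^{\,T}+b'\check\Sigma g,\qquad
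\widehat\theta=\frac{\widehat F_Y(\widehat b_Y^{\,T},\widehat b_D^{\,T})}{\widehat F_D(\widehat b_D^{\,T},\widehat b_D^{\,T})}.
$$

The population values of $\widehat F_R(b_{R0},b_{D0})$ are $\theta_0J_0$ for $R=Y$ and $J_0$ for $R=D$. The first three terms of $\widehat F_R(b_{R0},b_{D0})$ have error $O_P(n^{-1/2})$. The error of the last term is a sum over at most $4s^2$ pairs $j,k\in S$. Each summand is conditionally centered, with standard deviation at most

$$
\frac{Cx_jx_k}{\max\{m_j^T,m_k^T\}^{1/2}}\le C\max_{j\in S}\frac{x_j^2}{\sqrt{m_j^T}}=O_P(r_n)
$$

by (C.6).

Replacing the true coefficients by the fits adds

$$
\delta_R'(\check\Sigma b_{D0}-\widehat c_D^{\,T})+\delta_D'(\check\Sigma'b_{R0}-\widehat c_R^{\,T})+\delta_R'\check\Sigma\delta_D .
$$

By (C.1), both vectors in parentheses have sup norm at most $C\sqrt\ell\,v_T$, and the entries of $\check\Sigma$ are bounded. By (C.4) at $t=T$, the addition is $O_P(\ell^2\sigma_T^2)$. This is $O_P(r_n)$, because $\ell^2\lesssim\sqrt m\le\sqrt n$. Since $J_0\ge c_0$ and $m$ is of order $B/p$, the theorem follows. ∎

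### C.2 Proof of Corollary 1

*Necessity.* If $(B,T)$ is sufficient, every unavoidable error is $O(n^{-1/2})$. Because $x\log(e/x)\to0$ as $x\to0$, Theorem 2(i) forces $n_*\gtrsim n$, that is, $B\gtrsim n\Lambda^2$. For fixed $T$, Theorem 2(ii) forces $p/B\lesssim n^{-1/(2T-1)}$. This proves necessity in (a), (c) and (d).

For (b), consider any subsequence with $T\le\log n$. Since $B\gtrsim n$ and $p\ge B\log n$, Theorem 2(ii) applies for large $n$, with $p/(TB)\ge1$. Hence $256^{-T}\lesssim n^{-1/2}$, which gives $T\gtrsim\log n$.

*Sufficiency.* Take $d=\lceil\Lambda^2\rceil$. If the budget requires it, use only a fixed fraction of the units. Let $N$ be a small fixed fraction of the units used. By (6), $\rho^2=o(n^{-1/2})$.

Part (a) is then Theorem 1(i) for the sequential design. For (c), remeasure all controls of the units used in a single wave, and run the sequential design on the recorded values.

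For the general statement in (d), use the pilot design with $m$ equal to a small multiple of $s\ell n^{1/(2T-1)}$. Then $m=o(n)$ and $\chi^{2T-1}\lesssim n^{-1/2}$, so Theorem 1(i) applies.

For fixed $s$ and $a=0$, apply Theorem 3 to $n'=\min\{n,B\}$ units with budget $B'=\min\{B,n'p\}$. Under (7), $n'\gtrsim n$ and $B'/p\gtrsim n^{1/(2T-1)}$. The latter exceeds $\ell^6$ for large $n$, because $\log p=n^{o(1)}$. ∎
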